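# Collapsibility of Overidentified Recursive Models with Latent Categorical Variables

Claude

*Autonomous unpublished manuscript*

For a recursive model of categorical variables with complete data, Kim and Kim showed that maximum likelihood (ML) estimation commutes with summing out a set of variables exactly when the set is sequentially removable. We extend this theorem to models with latent variables and fixed numbers of levels, under a rank condition called overidentification, which is automatic when nothing is latent. The criterion is that the discarded observed variables be sequentially removable together with the latent variables tied to them in the moral graph. It is sufficient in every model. If it fails in an overidentified model, then, for almost every parameter value, any estimator based on the retained table equals the marginal of an ML estimate with probability tending to zero. For unrestricted models, deciding collapsibility is NP-hard. With no rank condition, we also show that the marginal tables of submodels covering all families suffice for ML estimation exactly when each block of latent variables has its observed boundary inside one submodel.

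KEY WORDS: Closure condition; Collapsibility; Hyper-EM; Latent block; Overidentification; Removable node.

## 1 INTRODUCTION

A recursive model describes a contingency table by a product of conditional probabilities arranged along a directed acyclic graph (Wermuth and Lauritzen 1983). In educational testing and the social sciences such models are often large, and some of their variables are never observed. It is then important to know when a part of the model can be estimated from its own marginal table with no change in the result.

For complete data the answer is known. Asmussen and Edwards (1983) gave it for hierarchical log-linear models. For recursive models, Kim and Kim (2003, Theorem 3.5; see also 2006) proved that ML estimation commutes with summing out a set of variables, for every data set, if and only if the set is sequentially removable. Xie and Geng (2009) related this property to other kinds of collapsibility, and Deng, Sun, Li, and Liu (2026) described the minimal collapsible sets as strong d-convex hulls. Heng, Hu, and Sun (2026) used a related convexity to split a model into separately estimated submodels. Guo, Perković, and Rotnitzky (2023) found the variables that can be dropped without loss of efficiency in estimating a causal effect. These works assume that the whole model has no latent variables.

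For incomplete data, Lauritzen (1995) showed how to carry out the EM algorithm by local computation. Didelez and Pigeot (1998) and Refaat, Choi, and Darwiche (2014) gave sufficient conditions for breaking the estimation into smaller problems. Kim and Kim (2003) proposed the hyper-EM algorithm, which uses only the marginal tables of a tree of submodels, and based its M-step on their Theorem 3.5. That theorem applies to the table completed by an E-step, but not to the maximizer of the observed-data likelihood. For instance, an item of a latent class model is a terminal node and hence removable, yet dropping it can change the fit of the other items. We know of no earlier necessary and sufficient condition for recursive models whose latent variables have prescribed numbers of levels.

Our goal is to supply such a condition. We enlarge the set of discarded observed variables to a closure, and prove that an overidentified model is collapsible exactly when the closure is sequentially removable (Theorem 4.2). Without latent variables, every model is overidentified and the closure adds nothing, so Theorem 3.5 of Kim and Kim is a special case. The necessity part is also stronger, since it concerns typical samples and all estimators based on the retained table. The main step of its proof examines the poles of a marginal score, regarded as a rational function of the parameters. The same argument determines, with no identification assumption, when the tables used by the hyper-EM algorithm can give the ML estimate (Theorem 5.1).

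The paper has six sections. Section 2 fixes notation and gives two lemmas on node removal. Section 3 introduces the closure and overidentification conditions. Section 4 presents the main theorem and examines the role of its hypothesis. Section 5 treats submodels, and Section 6 concludes. The necessity proofs are in the Appendix.

## 2 PRELIMINARIES AND NODE REMOVAL

Let $\mathcal G=(V,E)$ be a directed acyclic graph, with its nodes ordered so that parents precede children. We write $pa(v)$ for the parents of $v$, $fa(v)=pa(v)\cup\{v\}$ for its family, and $clan(v)$ for the union of the families of $v$ and of its children. The set $an(R)$ consists of $R$ and its ancestors, and $\mathcal G_W$ is the subgraph induced on $W$. The moral graph $\mathcal G^m$ joins two nodes when they lie in a common family. A *collider* on a path is a node where two arrows of the path meet head to head, and a *trek* is a path without colliders.

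Each variable $X_v$ has a finite set $\mathcal X_v$ of at least two levels. The model $\mathcal M(\mathcal G)$ consists of the distributions
$$P_\theta(x)=\prod_{v\in V}\theta_v(x_v\mid x_{pa(v)}),$$
where the *kernels* $\theta_v$ are arbitrary conditional distributions. The parameter set $\Theta$ is a product of simplices, and "null" and "almost every" refer to Lebesgue measure on it. The space of real functions of $x_S$ is denoted by $\mathcal F_S$.

Throughout, $V$ is divided into a non-empty set $O$ of observed nodes and a set $H$ of latent nodes. We assume that $an(O)=V$, since other nodes do not enter the likelihood. The data are a table of counts $n(x_O)$ with total $n>0$.

**Definition 2.1.** A *fit* is a member $P$ of $\mathcal M(\mathcal G)$ that maximizes $\sum n(x_O)\log P(x_O)$. Let $B\subseteq V$ and $R=B\cap O$. A *local fit* on $B$ maximizes $\sum n(x_R)\log Q(x_R)$ among the $B$-marginals $Q$ of members of $\mathcal M(\mathcal G)$. The model is *collapsible onto* $B$ if, for every table, the $B$-marginals of the fits are exactly the local fits on $B$.

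The next definition is the graphical form of removability in Kim and Kim (2003, Theorem 3.3).

**Definition 2.2.** A node $v$ is *removable* if any two nodes of $clan(v)$ that are not both parents of $v$ are adjacent. A set is *sequentially removable* if its nodes can be deleted one at a time, each being removable from the induced subgraph that remains.

A removable node stays removable when other nodes are deleted, so the property can be tested greedily. The two lemmas below are variants of known facts (Xie and Geng 2009; Deng et al. 2026). We prove them in the form that we need.

**Lemma 2.1.** *Let $D$ be sequentially removable, let $W=V\setminus D$, and let $ne(v)$ be the set of neighbors of $v\in D$ at the time of its removal. Then $\mathcal M(\mathcal G)$ consists of the products*
$$Q(x_W)\prod_{v\in D}\kappa_v(x_v\mid x_{ne(v)}), \tag{2.1}$$
*where $Q\in\mathcal M(\mathcal G_W)$ and the kernels $\kappa_v$ are arbitrary.*

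**Proof:** Let $v$ be removable, with children $c_1,\dots,c_m$ in order. Removability and acyclicity give $pa(c_j)=fa(v)\cup\{c_1,\dots,c_{j-1}\}$. Hence $\theta_v\theta_{c_1}\cdots\theta_{c_m}$ ranges over all conditional distributions of $(X_v,X_{c_1},\dots,X_{c_m})$ given $X_{pa(v)}$. Factorizing with $v$ last gives (2.1) for $D=\{v\}$. The general case follows by induction. □

**Lemma 2.2.** *If $D$ is not sequentially removable and $W=V\setminus D$, then $\mathcal G$ contains one of the following.*

(a) *Arrows $d\to v\leftarrow w$, where $d\in D$, $v\in an(W)$, and $d,w$ are distinct and non-adjacent.*

(b) *A trek that joins two non-adjacent nodes of $W$ and has all its interior nodes in $D$.*

**Proof:** Suppose that neither occurs. This remains so after a node of $D$ is deleted, so it suffices to find one removable node in a non-empty $D$. If $D\not\subseteq an(W)$, then $D$ contains a terminal node, which is removable. We may therefore assume that $an(W)=V$.

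Form $\Gamma$ from $\mathcal G$ by dropping directions and joining all pairs in $W$. Suppose that $\Gamma$ has a chordless cycle of length at least four. It has at most two nodes in $W$, and so at most one added edge. If it has no added edge, it has a collider by acyclicity. If it has one, the rest of the cycle has a collider because (b) does not occur. The two neighbors of the collider on the cycle are non-adjacent in $\Gamma$, so one of them is in $D$. This gives (a), a contradiction.

Thus $\Gamma$ is chordal. A chordal graph is complete or has two non-adjacent nodes with complete neighborhoods (Dirac 1961). Hence some $v\in D$ has a complete neighborhood in $\Gamma$. Since (a) does not occur, $clan(v)$ consists of $v$ and its neighbors. Two neighbors that are non-adjacent in $\mathcal G$ must both lie in $W$. Since (b) does not occur, both are parents of $v$. So $v$ is removable. □

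## 3 TWO CONDITIONS

Let $R\subseteq O$ be the set of retained observed nodes and $A=O\setminus R$ the set of discarded ones. Delete $R$ from $\mathcal G^m$. The union of the connected components that meet $A$ will be called the *closure* $\bar A$. It consists of $A$ and some latent nodes, and
$$fa(v)\cap\bar A\neq\emptyset\quad\text{implies}\quad fa(v)\subseteq\bar A\cup R. \tag{3.1}$$

> **Closure Condition:** The set $\bar A$ is sequentially removable from $\mathcal G$.

The second condition involves the numbers of levels. Put
$$\mathcal L=\sum_{v\in V}\mathcal F_{fa(v)},\qquad (J_\theta f)(x_O)=\sum_{x_H}f(x)P_\theta(x)\quad(f\in\mathcal L).$$
Thus $J_\theta$ is the Jacobian, at $P_\theta$, of the observed cell means under the log-linear model generated by the families. We call the model *family-identified* if $J_\theta$ is injective for some positive $\theta$. This is the usual rank criterion for local identification of that log-linear model (see Stanghellini and Vantaggi 2013). We ask that it survive the loss of any one level of any one observed variable, in the spirit of the row-deletion condition of Anderson and Rubin (1956).

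> **Overidentification Condition:** For every $u\in O$ and $c\in\mathcal X_u$ there is a positive $\theta$ with the following property. If $f\in\mathcal L$ and $J_\theta f=0$ on $\{x_u\ne c\}$, then $f=0$ on $\{x_u\ne c\}$.

Each requirement says that some minor is a non-zero polynomial in $\theta$, so it holds almost everywhere if it holds at one point. Using two levels of one variable, we see that an overidentified model is family-identified. Every model with $H=\emptyset$ is overidentified.

Part (a) of the next theorem follows the familiar use of three indicators per latent variable (Allman, Matias, and Rhodes 2009; Gu and Xu 2020), with one to spare.

**Theorem 3.1.** *A model is overidentified in each of the following cases.*

(a) *Each latent node can be assigned four terminal observed children having at least as many levels as it has, with no child assigned twice. These children may have other parents.*

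(b) *The model arises from a family-identified model by adding one level to every observed variable.*

**Proof:** Fix $u$ and $c$, and restrict all functions to $\{x_u\neq c\}$.

(a) For each latent node choose three of its assigned children other than $u$, and let $Y$ be the set of chosen nodes. For $y\in Y$, assigned to $h$, regard $\mathcal X_h$ as a subset of $\mathcal X_y$, and say that $y$ *deviates* if $x_y\ne x_h$. Let $\theta_y$ give probability $\varepsilon$ to each deviating level, and let the kernels outside $Y$ be uniform. Every $f\in\mathcal L$ can be written as
$$f=g_0(x_{V\setminus Y})+\varepsilon^{-1}\sum_{y\in Y}g_y(x_{fa(y)}),$$
where $g_y$ vanishes unless $y$ deviates.

Consider the linear map from $(g_0,(g_y))$ to $J_\theta f$ as $\varepsilon\to0$. In the limit, up to a positive constant, a cell with no deviation contributes $g_0$, a cell where only $y$ deviates contributes $g_y$, and no other cell contributes. The contributing cells have distinct observed parts, because a majority vote recovers $x_H$. So the limiting map is injective, and hence so is the map for small $\varepsilon$.

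(b) Let $J_\theta$ be injective in the original model, with $\theta$ positive. Choose maps $\pi_v$ from the new level sets onto the old ones, equal to the identity for latent $v$, with $\pi_u$ one-to-one off $c$. Splitting each old level uniformly among its preimages gives a positive member $P'(x')=w(x'_O)P_\theta(\pi x')$ of the new model, where $w>0$. Let $J'$ be its Jacobian, and suppose that $J'f=0$ on $\{x'_u\ne c\}$.

Given $x'$ with $x'_u\neq c$, choose right inverses $\iota_v$ of $\pi_v$ whose ranges contain $x'_v$, with the range of $\iota_u$ avoiding $c$. Then $f\circ\iota\in\mathcal L$ and $J_\theta(f\circ\iota)=0$. Hence $f(x')=0$. □

## 4 COLLAPSIBILITY WITH LATENT VARIABLES

The closure condition is sufficient in every model, by the standard device of factorizing the likelihood.

**Theorem 4.1.** *Under the closure condition, the model is collapsible onto every $B$ with $R\subseteq B\subseteq V\setminus\bar A$.*

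**Proof:** Apply Lemma 2.1 with $D=\bar A$. By (3.1), the product of the $\kappa_v$ is a conditional distribution $K(x_{\bar A}\mid x_R)$. The log-likelihood is therefore
$$\sum n(x_R)\log Q(x_R)+\sum n(x_O)\log K(x_A\mid x_R).$$
The two terms have separate parameters and finite maxima, so $QK$ is a fit exactly when both are maximized. The $B$-marginal of $QK$ is that of $Q$, and the result follows. □

For the converse we use a requirement much weaker than collapsibility.

**Definition 4.1.** Let $\delta_1,\dots,\delta_k\subseteq O$. The tables on these sets *reproduce the fit on $R$ at $\theta$* if there are functions $\psi_n$ of these marginal tables with the following property. For a random sample of size $n$ from $P_\theta$, the probability that $\psi_n$ equals the $R$-marginal of some fit does not tend to zero as $n\to\infty$.

**Theorem 4.2.** *Suppose that the model is overidentified, and let $R\subseteq O$ and $A=O\setminus R$. The following statements are equivalent.*

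(i) *The closure $\bar A$ is sequentially removable.*

(ii) *The model is collapsible onto $R$.*

(iii) *The table on $R$ reproduces the fit on $R$ at every $\theta$ in some non-null set.*

*Moreover, if $B\cap O=R$, the model is collapsible onto $B$ if and only if* (i) *holds and $B\cap\bar A=\emptyset$.*

**Proof:** Theorem 4.1 shows that (i) implies (ii), and taking a local fit for $\psi_n$ shows that (ii) implies (iii). That (iii) implies (i) is proved in the Appendix.

In the last assertion, the "if" part is Theorem 4.1. Conversely, collapsibility onto $B$ implies (ii), and hence (i). Suppose that $h\in B\cap\bar A$, and fix $c\in\mathcal X_h$. Changing $\kappa_h$ in (2.1) does not affect the $R$-marginal. So every table has a local fit on $B$, and therefore a fit, with $P(X_h=c)=0$.

Apply this to tables proportional to $P_\theta(x_O)$ with $\theta$ rational. By density and compactness, every observed distribution of the model then arises from the set $\{\theta:P_\theta(X_h=c)=0\}$, whose dimension is less than $\dim\Theta$. But the observed distributions form a set of dimension $\dim\Theta$, because the scores of $P_\theta$ lie in $\mathcal L$ and $J_\theta$ is injective almost everywhere. This is a contradiction. □

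When $H=\emptyset$, the equivalence of (i) and (ii) is Theorem 3.5 of Kim and Kim (2003). They compute the local estimate in a marginalized subgraph, which may have added arrows. The convention makes no difference to necessity, since (iii) admits every estimator based on the retained table.

**Example 4.1.** Let a binary latent node $h$ have four binary children, with no other arrows. The model is overidentified by Theorem 3.1. Every child is removable, but the closure of any non-empty set of children contains $h$. The model is collapsible onto $R\subseteq O$ exactly when $|R|\le1$ or $R=O$.

Now add observed nodes $w,r_1,r_2$ with $pa(h)=\{w\}$, $pa(r_1)=\{w,h\}$ and $pa(r_2)=\{w,h,r_1\}$, and put $R=\{w,r_1,r_2\}$. We can remove the four original children and then $h$, so the fitted table on $R$ always equals the observed one. If the arrow $w\to r_2$ is deleted, then (i), (ii) and (iii) all fail. □

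The next example shows that family identification cannot replace overidentification in Theorem 4.2.

**Example 4.2.** Let a binary latent node have three binary children, with no other arrows. The proof of Theorem 3.1(a), with no level deleted, shows that the model is family-identified. It has seven parameters, so for almost every $\theta$ it contains all distributions on $\mathcal X_O$ near the true one. The fit then equals the observed table with probability tending to one, and (iii) holds for every $R$. However, (i) fails when $|R|=2$. □

With no hypothesis on the model, there is no criterion that can be checked in polynomial time unless P = NP. The proof borrows the encoding of colors by partitions used in network coding by Rasala Lehman and Lehman (2004).

**Theorem 4.3.** *Given $\mathcal G$, $O$, $R$ and the numbers of levels, it is NP-hard to decide whether the model is collapsible onto $R$. This is so even if $|O\setminus R|=1$ and all latent variables are binary.*

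**Proof:** We reduce from 3-colorability of a graph $\Gamma$ with at least two edges and no isolated vertex. The observed nodes are, in order, $u$, $s$, $a$, and a node $w_e$ for each edge $e$. The levels of $s$ are the edges, and the other observed nodes have levels $1,2,3$. Each observed node points to every later one, except that $u$ points to no $w_e$. For each vertex $i$, a binary latent node $h_i$ has parent $u$ and children $w_e$, $e\ni i$. Let $R=O\setminus\{a\}$.

Given a proper coloring, let $X_{h_i}$ indicate whether $X_u$ is the color of $i$. The two latent parents of each $w_e$ then determine $X_u$. So the model contains every distribution on $\mathcal X_O$, and it is collapsible onto $R$.

Conversely, assume collapsibility. Take one observation for each level $t$ and edge $e$, with $x_u=t$, $x_s=e$, $x_a=1$, $x_{w_e}=t$, and $x_{w_{e'}}=1$ for $e'\ne e$. The observed proportions on $R$ can be attained by letting $a$ copy $u$. They are therefore the only local fit, and so are the $R$-marginal of a fit $P_\theta$.

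Choose $\phi_i(t)$ with $\theta_{h_i}(\phi_i(t)\mid t)>0$. Since the likelihood is positive, the event
$$X_u=t,\quad X_s=e,\quad X_a=1,\quad X_{h_i}=\phi_i(t)\ \text{ for all } i$$
has positive probability. On it, almost surely, $X_{w_e}=t$ and $X_{w_{e'}}=1$ for $e'\neq e$. For $e=\{i,j\}$, the only parents of $w_e$ that vary with $t$ are $h_i$ and $h_j$. Hence $t\mapsto(\phi_i(t),\phi_j(t))$ is one-to-one. Each $\phi_i$ therefore separates one level from the other two, and adjacent vertices separate different levels. This is a proper 3-coloring. □

## 5 ML ESTIMATION FROM THE TABLES OF SUBMODELS

Let $V_1,\dots,V_k$ be submodels such that every family lies in one of them, and put $\delta_i=V_i\cap O$. This is the Family condition of Kim and Kim (2003), and it holds for each of their d-split trees.

The E-step of their hyper-EM algorithm adjusts the current distribution to the tables on $\delta_1,\dots,\delta_k$ by iterative proportional fitting. Denote the limit by $Q$. We take the M-step to be exact maximization for $Q$, that is, $\theta_v=Q(x_v\mid x_{pa(v)})$, with a row left unchanged if $Q(x_{pa(v)})=0$. As in Lauritzen (1995), each kernel can be computed inside one submodel. The ordinary EM algorithm applies the same M-step to
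$$Q^*(x)=n^{-1}n(x_O)P(x_H\mid x_O).$$

For $R\subseteq O$, an *$R$-block* is a connected component $C$ of the graph obtained by deleting $R$ from the moral graph of $\mathcal G_{an(R)}$. Let $F(C)$ be the set of nodes of $an(R)$ whose families meet $C$. It consists of $C$ and the children of $C$ in $R$. The *boundary* $N(C)$ is the set of nodes of $R$ in these families. Summing over the nodes outside $R$ gives the well-known factorization (compare Tian and Pearl 2002; Refaat et al. 2014)
$$P_\theta(x_R)=\prod_{v:\,fa(v)\subseteq R}\theta_v\ \prod_C Z_C(x_{N(C)}),\qquad Z_C(x_{N(C)})=\sum_{x_C}\prod_{v\in F(C)}\theta_v. \tag{5.1}$$
The $O$-blocks will be called *latent blocks*.

**Theorem 5.1.** *Suppose that the submodels satisfy the Family condition. Whether or not the model is identified, the following statements are equivalent.*

(i) *The boundary of each latent block lies in some $\delta_i$.*

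(ii) *For every table and every positive starting value, the hyper-EM and EM algorithms have the same iterates.*

(iii) *The tables on $\delta_1,\dots,\delta_k$ reproduce the fit on $O$ at every $\theta$ in some non-null set.*

**Proof:** Assume (i). By (5.1) with $R=O$, the likelihood depends on the data only through the tables on the $\delta_i$. This gives (iii).

For (ii), let the current $P$ have positive likelihood, a property that EM preserves. Then $Q^*$ has the prescribed marginals and vanishes wherever $P$ does. When such a distribution exists, iterative proportional fitting converges to a distribution $Q$ with the prescribed marginals (Csiszár 1975). Each adjustment multiplies by a function of $x_O$, so $Q(x)=Q(x_O)P(x_H\mid x_O)$.

A family contained in $O$ lies in some $\delta_i$, so $Q$ and $Q^*$ agree on it. Any other family lies in $L\cup N(L)$ for a latent block $L$. Now $P(x_L\mid x_O)$ depends on $x_O$ only through $x_{N(L)}$, and $Q$ and $Q^*$ agree on $N(L)$. Hence they agree on every family, and the M-steps coincide.

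The Appendix shows that each of (ii) and (iii) implies (i). □

**Example 5.1.** Let $h_1\to h_2$ be latent nodes, each with four observed children of its own. Let $V_1$ consist of $h_1$ and its children, and $V_2$ of $h_2$ and its children. Each submodel can be reduced to $\{h_2\}$ by sequential removal, so they form a hyper-EM tree in the sense of Kim and Kim. But the only latent block has boundary $O$. For almost every $\theta$, any procedure based on the two tables returns an ML estimate with probability tending to zero. □

Theorems 4.2 and 5.1 of Kim and Kim (2003) ensure that neighboring submodels agree with each other. The example shows that this agreement does not make the result an ML estimate for the whole data set.

## 6 CONCLUDING REMARKS

In overidentified models, sequential removability remains the exact criterion for collapsibility, provided that it is applied to the closure of the discarded variables. For ML estimation from the tables of submodels satisfying the Family condition, the exact criterion in every model is that each latent block have its boundary within one submodel.

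For a model that is only family-identified, Theorems 3.1(b), 4.1 and 4.2 show that the closure condition is necessary and sufficient for collapsibility onto $R$ to hold for all numbers of levels of the observed variables. We have not proved that it is necessary in such a model when those numbers are fixed. Example 4.2 shows that a proof would have to use more than typical samples from the model. Nor have we treated variables that are missing in some observations and recorded in others.

## APPENDIX: PROOFS OF NECESSITY IN THEOREMS 4.2 AND 5.1

### A.1 Scores and marginal tables

For positive $\theta$, give $\mathcal F_V$ the inner product $E_\theta(fg)$, and let $\Pi_U$ denote conditional expectation given $X_U$. Put
$$\mathcal S_v=\{S\in\mathcal F_{fa(v)}:\Pi_{pa(v)}S=0\},\qquad \mathcal S=\sum_v\mathcal S_v\subseteq\mathcal L,\qquad \mathcal T=\Pi_O\mathcal S.$$
The space $\mathcal S_v$ is orthogonal to every function of the nodes preceding $v$. So the $\mathcal S_v$ are mutually orthogonal, and the projection onto $\mathcal S$ is $\sum_v(\Pi_{fa(v)}-\Pi_{pa(v)})$.

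The members of $\mathcal S_v$ are the scores $S=\partial\log P_\theta$, where $\partial$ is a derivative along a fixed direction in the kernel $\theta_v$. For such a score, $\Pi_RS=\partial\log P_\theta(x_R)$. We write $\Pi_{\mathcal T}$ for the orthogonal projection onto $\mathcal T$.

**Lemma A.1.** *For almost every $\theta$ the following holds. If the tables on $\delta_1,\dots,\delta_k$ reproduce the fit on $R$ at $\theta$, then $\Pi_{\mathcal T}\mathcal F_R\subseteq\mathcal U$, where $\mathcal U=\sum_i\mathcal F_{\delta_i}$.*

**Proof:** Let $d$ be the generic rank of the polynomial map sending $\theta$ to its observed distribution $p$. The Zariski closure of the image is an irreducible variety of dimension $d$. For $\theta$ outside a proper algebraic subset, the map has rank $d$ and $p$ is a non-singular point. Fix a positive $\theta$ of this kind. Near $p$, the real points of the variety form a smooth $d$-dimensional manifold, onto which the map is a submersion. So the observed model coincides with this manifold near $p$, and its tangent space is $p\mathcal T$.

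Write the observed proportions as $p(1+e)$ and the observed marginal of any fit as $p(1+\hat e)$. The fit is at least as close to the data as $p$ is in Kullback–Leibler divergence, so $\hat e=O(\|e\|)$. For small $e$ the fit thus lies on the manifold, and $\hat e=\Pi_{\mathcal T}\hat e+O(\|e\|^2)$. The likelihood equations give $\Pi_{\mathcal T}(e-\hat e)=O(\|e\|^2)$. We obtain the classical expansion (Birch 1964)
$$\Pi_R\hat e=\Pi_R\Pi_{\mathcal T}e+O(\|e\|^2). \tag{A.1}$$
The $R$-marginal of the fit is $p(x_R)(1+\Pi_R\hat e)$.

Suppose that $\Pi_{\mathcal T}\mathcal F_R\not\subseteq\mathcal U$. Then $\Pi_R\Pi_{\mathcal T}$ does not vanish on the orthogonal complement of $\mathcal U$ in $\mathcal F_O$. This complement is spanned by the functions $m/p$, where $m$ is an integer array with zero marginals on all the $\delta_i$. Choose such an $m$ with $\Pi_R\Pi_{\mathcal T}(m/p)\ne0$. Group the tables of total $n$ into lines, two tables being on the same line if they differ by an integer multiple of $m$. Any $\psi_n$ is constant on each line.

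Fix $K>0$, put $\nu=|\mathcal X_O|-1$, and consider the ball $\|e\|\le K/\sqrt n$. Call a table *successful* if $\psi_n$ is the $R$-marginal of one of its fits. If two successful tables in the ball differ by $jm$, then (A.1) gives $|j|/n=O(1/n)$. So each line has $O(1)$ successful tables in the ball.

The ball of twice the radius contains $O(n^{\nu/2})$ tables, and each line meeting the smaller ball contains at least a constant times $\sqrt n$ of them. Hence the smaller ball contains $O(n^{(\nu-1)/2})$ successful tables. Each has probability $O(n^{-\nu/2})$ by Stirling's formula. Since $E\|e\|^2=\nu/n$, the probability of success is at most $\nu/K^2+O(n^{-1/2})$. As $K$ is arbitrary, it tends to zero. □

### A.2 Block polynomials

We now regard probabilities as polynomials in the free entries of the kernels. Given $u\in O$ and $c\in\mathcal X_u$, take the entries $\theta_u(x_u\mid\cdot)$ with $x_u\ne c$ as the coordinates of $\theta_u$. Call a polynomial *$(u,c)$-plain* if it is homogeneous in these coordinates and involves no row with $x_u=c$ of the kernel of a child of $u$. Every factor of a non-zero $(u,c)$-plain polynomial is $(u,c)$-plain.

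**Lemma A.2.** *Let $C$ be an $R$-block with boundary $N$, let $z\in\mathcal X_N$, and put $Z=Z_C(z)$.*

(a) *$Z$ is irreducible. It has degree one in $\theta_v$ for each $v\in F(C)$ and involves no other kernel.*

(b) *For $u\in N$, $Z$ divides no non-zero $(u,z_u)$-plain polynomial. In particular, it does not divide $Z_C(z')$ for $z'\ne z$.*

(c) *If $C$ meets $\bar A$, then $Z$ does not divide $P_\theta(x_O)$ for any $x_O$.*

**Proof:** (a) Clearly $Z$ has degree at most one in each kernel and involves only kernels of $F(C)$. The set $F(C)$ has at least two nodes, and it is connected by the arrows $u\to v$ with $u\in C$ and $v\in F(C)$. Take such an arrow, and take a directed path from $v$ to a node $r\in R$ whose other nodes lie in $C$. If $v\in R$, then $r=v$. Label two levels of $u$ and of each node of the path by $0$ and $1$, with $z_r=0$.

For $i,j\in\{0,1\}$ choose deterministic kernels as follows. Let $X_u=i$ and $X_v=X_u+j\pmod 2$, and let each later node of the path copy its predecessor. Let every other node of $F(C)$ be constant, at the level given by $z$ if it lies in $R$. Then $Z=1$ if $i=j$ and $Z=0$ otherwise. This array has rank two. So $Z$ involves both $\theta_u$ and $\theta_v$, and it is not a product of a factor free of $\theta_u$ and a factor free of $\theta_v$.

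If $Z$ were a product of two non-constant factors, each kernel of $F(C)$ would occur in exactly one of them, because degrees add. Some arrow would join the two groups, which we have just excluded.

(b) It suffices to show that $Z$ is not $(u,z_u)$-plain. If $u\in F(C)$, then $Z$ has degree one in $\theta_u$ and does not vanish when all the coordinates of $\theta_u$ are zero, that is, when $\theta_u(z_u\mid\cdot)=1$. So it is not homogeneous. Otherwise $u$ is a parent of some $v\in F(C)$, and $Z$ involves $\theta_v$ through rows with $x_u=z_u$. For the second assertion, note that $Z_C(z')$ is $(u,z_u)$-plain when $z'_u\ne z_u$.

(c) Suppose that $Z$ divides $P_\theta(x_O)$. Apply (5.1) and part (a) with $O$ in place of $R$. Since $Z$ involves at least two kernels, it is a constant multiple of $Z_L(x_{N(L)})$ for some latent block $L$. Thus $F(C)=F(L)$, where $F(L)$ is formed with respect to $O$.

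If $C$ contained an observed node $a$, then $Z_L(x_{N(L)})$ would vanish whenever $\theta_a(x_a\mid\cdot)=0$. But $Z$ is positive for every $\theta_a$ when the other kernels are positive. Hence $C\subseteq H$, and $C=F(C)\cap H=F(L)\cap H=L$.

Since $an(O)=V$, the set $F(L)$ contains every node whose family meets $C$. As $F(L)=F(C)$, all these families lie in $C\cup R$. So $C$ is a whole component of $\mathcal G^m$ with $R$ deleted, and it has no observed node. It is therefore disjoint from $\bar A$. □

With $Z$ as in Lemma A.2, call a rational function of $\theta$ *regular* if it has a denominator not divisible by $Z$. Since $Z$ is irreducible, the regular functions form a ring.

**Lemma A.3.** *Let $\xi(x)$ be a linear combination of functions in $\mathcal F_{U_1},\dots,\mathcal F_{U_l}$ whose coefficients are rational functions of $\theta$. Suppose that $\xi(x)$ is regular whenever $x_N\ne z$, but not for all $x$. Then $N\subseteq U_j$ for some $j$.*

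**Proof:** Take $x$ with $\xi(x)$ not regular, so that $x_N=z$. Choose $z'$ differing from $z$ in every coordinate. For $I\subseteq N$, let $x^I$ be $x$ with its coordinates in $I$ changed to those of $z'$. If no $U_j$ contains $N$, then $\sum_{I\subseteq N}(-1)^{|I|}\xi(x^I)=0$. This expresses $\xi(x)$ as a signed sum of regular functions, a contradiction. □

We will also use the fact that a rational function vanishing on a non-null set vanishes identically.

### A.3 Proof that (iii) implies (i) in Theorem 4.2

By Lemma A.1, $\Pi_{\mathcal T}\mathcal F_R\subseteq\mathcal F_R$ on a non-null set $\Theta_0$ of positive parameters. We may assume that $J_\theta$ is injective there. Being self-adjoint, $\Pi_{\mathcal T}$ then commutes with $\Pi_R$, so
$$\Pi_R\mathcal S=\Pi_R\mathcal T\subseteq\mathcal T=\Pi_O\mathcal S\qquad(\theta\in\Theta_0). \tag{A.2}$$
Let $r\in R$ have a parent in $\bar A$. Let $C$ be the $R$-block containing that parent, and let $N$ be its boundary.

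*Step 1: $N$ lies in a family.* Fix $z\in\mathcal X_N$, put $Z=Z_C(z)$, and choose a derivative $\partial$ in $\theta_r$ with $\partial Z\ne0$. By (5.1),
$$y(x_O):=P_\theta(x_O)\,\partial\log P_\theta(x_R)=P_\theta(x_O)\,\frac{\partial Z_C(x_N)}{Z_C(x_N)}.$$
By Lemma A.2(b), $y(x_O)$ is regular when $x_N\ne z$. It is not regular when $x_N=z$. Indeed, $Z$ does not divide $P_\theta(x_O)$ by Lemma A.2(c), and it does not divide $\partial Z$, which is free of $\theta_r$.

By (A.2), $y\in J_\theta\mathcal L$ on $\Theta_0$. So all minors of order $\dim\mathcal L+1$ of the augmented matrix $(J_\theta,y)$ vanish identically. Since $J_\theta$ has full column rank over the rational functions, $y=J_\theta\xi$ for a combination $\xi$ of members of $\mathcal L$ with rational-function coefficients. Some $\xi(x)$ is not regular, since some $y(x_O)$ is not.

Let $u\in N$, and restrict the equation $y=J_\theta\xi$ to $\{x_u\ne z_u\}$, using a fixed real basis for the restriction of $\mathcal L$. By overidentification, the restricted matrix has full column rank. Let $\Delta$ be a non-zero maximal minor. The entries of the matrix are real linear combinations of the $P_\theta(x)$ with $x_u\ne z_u$, so they are $(u,z_u)$-plain of degree one in $\theta_u$. Hence $\Delta$ is $(u,z_u)$-plain, and $1/\Delta$ is regular by Lemma A.2(b). Cramer's rule now shows that $\xi(x)$ is regular whenever $x_u\ne z_u$.

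This holds for every $u\in N$. By Lemma A.3, $N$ lies in a family.

*Step 2: the marginal scores are complete-data scores.* Let $S\in\mathcal S_r$. By (5.1) and Step 1, $\Pi_RS\in\mathcal F_N\subseteq\mathcal L$. For $\theta\in\Theta_0$, (A.2) gives $S'\in\mathcal S$ with $\Pi_O(S'-\Pi_RS)=0$. As $J_\theta$ is injective, $\Pi_RS=S'\in\mathcal S$.

For a fixed derivative $\partial$ in $\theta_r$ and $s=\partial\log P_\theta(x_R)$, the statement $s\in\mathcal S$ is the identity $s=\sum_v(\Pi_{fa(v)}-\Pi_{pa(v)})s$. Both sides are rational in $\theta$ and defined at every positive $\theta$. Therefore
$$\Pi_R\mathcal S_r\subseteq\mathcal S\quad\text{for every positive }\theta\text{ and every }r\in R\text{ with a parent in }\bar A. \tag{A.3}$$

*Step 3: neither configuration of Lemma 2.2 occurs for $D=\bar A$.* Let $\sigma_v(x_v)$ equal $1$ and $-1$ at two levels and $0$ at the others. For a function $g$ of the parents of $v$ with $|g|\le1$, say that $v$ *follows* $g$ if
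$$\theta_v=(1+\sigma_vg/2)/|\mathcal X_v|.$$
Kernels that are not specified below are uniform. If $X_u$ is uniform and $v$ follows $\sigma_u$, then $X_v$ is uniform, and
$$E(\sigma_v\mid X_u)=\sigma_u/|\mathcal X_v|,\qquad E(\sigma_u\mid X_v)=\sigma_v/|\mathcal X_u|. \tag{A.4}$$

Suppose that there is a trek as in (b). By (3.1), its ends $r'$ and $r$ lie in $R$. Let $r$ be the later one. The trek then ends with an arrow $d\to r$, where $d\in\bar A$. Let each node of the trek other than $r$ follow $\sigma$ of its parent on the trek, if it has one. The trek without $r$ is a Markov chain, and the remaining variables are independent of it and of each other.

Now $S=\sigma_r\sigma_d$ belongs to $\mathcal S_r$, and (A.4) gives $\Pi_RS=\gamma\sigma_r\sigma_{r'}$ with $\gamma>0$. This function is orthogonal to $\mathcal S_v$ for $v$ after $r$, because it depends only on nodes preceding $v$. It is orthogonal to $\mathcal S_v$ for $v$ before $r$, because $\sigma_r$ has mean zero and is independent of the other variables. By (A.3) it lies in $\mathcal S_r$. This is impossible, since $r'\notin fa(r)$.

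Suppose next that there are arrows $d\to v\leftarrow w$ as in (a). Take a directed path from $v$ to $V\setminus\bar A$, stopped at its first node $r$ outside $\bar A$. Possibly $r=v$. Then $r$ has a parent in $\bar A$, and $r\in R$ by (3.1). Let $v$ follow $t=\sigma_d\sigma_w$, and let each later node of the path follow $\sigma$ of its predecessor.

We claim that $t$ is orthogonal to $\mathcal S$. The variables preceding $v$ are independent and uniform. Let $b$ be the later of $d$ and $w$, and $b'$ the other. For $u$ after $b$, the function $t$ depends only on nodes preceding $u$. For $u$ before $b$, the factor $\sigma_b$ has mean zero and is independent of $X_{fa(u)\cup\{b'\}}$. For $u=b$, the factor $\sigma_{b'}$ has mean zero and is independent of $X_{fa(b)}$. So $t$ is orthogonal to every $\mathcal S_u$.

Summing over $x_d$ shows that $X_v$ is uniform and that the path is independent of $X_w$. Also $E(t\mid X_v,X_w)=\sigma_w^2\sigma_v/|\mathcal X_d|$. By (A.4), $\Pi_Rt=\gamma\rho\sigma_r$ with $\gamma>0$, where $\rho=\sigma_w^2$ if $w\in R$ and $\rho=1$ otherwise. Take $S=\sigma_r-\Pi_{pa(r)}\sigma_r\in\mathcal S_r$. Since $\rho\,\Pi_{pa(r)}\sigma_r$ depends only on nodes preceding $r$,
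$$E(t\,\Pi_RS)=E(S\,\Pi_Rt)=\gamma E(\rho S^2)>0.$$
This contradicts (A.3). By Lemma 2.2, $\bar A$ is sequentially removable. □

### A.4 Proof that each of (ii) and (iii) implies (i) in Theorem 5.1

Under (iii), Lemma A.1 with $R=O$ gives $\mathcal T\subseteq\mathcal U$ on a non-null set.

Under (ii), let $\theta$ be positive and rational, and let $m$ be an integer array with zero marginals on all the $\delta_i$. Take a table proportional to $P_\theta(x_O)$ and large enough to remain positive when $m$ is added. For this table $\theta$ is a fixed point of EM. Adding $m$ does not affect the hyper-EM algorithm, so $\theta$ is also a fixed point of EM for the new table. At a positive fixed point the observed scores sum to zero over the data. Hence $\sum m\,\Pi_OS=0$ for all $S\in\mathcal S$ and all such $m$. This means that $\mathcal T\subseteq\mathcal U$ at every positive rational $\theta$.

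Membership in $\mathcal U$ is defined by linear equations with constant coefficients. So, in either case, $\partial\log P_\theta(x_O)\in\mathcal U$ identically in $\theta$, for every derivative $\partial$.

Let $L$ be a latent block with boundary $N$, fix $z\in\mathcal X_N$, and put $Z=Z_L(z)$. Choose $\partial$ in one kernel of $F(L)$ with $\partial Z\ne0$. By (5.1),
$$\partial\log P_\theta(x_O)=\partial Z_L(x_N)/Z_L(x_N).$$
By Lemma A.2(a) and (b), this is regular exactly when $x_N\ne z$. Lemma A.3 gives $N\subseteq\delta_i$ for some $i$. □
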